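# Beyond Means: One-Round Locally Private Aggregation of Multi-Item Statistics at Every Neighboring Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse vector aggregation, each of $n$ clients holds at most $k$ items from a universe of size $d$ and sends one private report to a server. Privacy is required between inputs that differ in at most $L$ items, which interpolates between event-level and user-level local differential privacy (LDP). Existing succinct mechanisms for this notion estimate means. We consider the average of an *arbitrary* function of $w\le k$ items, where the items are named after the reports have been collected.

For non-interactive protocols with $\epsilon\le1$, and with $\delta$ zero or polynomially small, we show that one succinct report serves all such statistics. It consists of a noisy CountSketch and one extra bit. For every statistic, its root mean squared error at sparsity $k$ and distance $L$ is at most $C$ times that of the best protocol at sparsity $Ck$ and distance $CL$. Here $C$ is an absolute constant and $d\ge2Ck$. The competing protocol may be tailored to the statistic and may use unlimited bandwidth.

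Both bounds are given by one polynomial approximation problem. As an application, under pure LDP with small constant $\epsilon$ and small constant error, estimating all itemset frequencies takes $\exp(\Theta(\min\{(kL^2)^{1/3},\sqrt k\}))$ clients.

## 1 Introduction

Browsing histories, shopping baskets and lists of installed applications are small subsets of a very large universe. Zhou, Wang, Chan, Fanti and Shi [1] showed how to estimate the mean of such sparse vectors under LDP with short reports. Each client hashes its items into a few bins, adds them with random signs, and perturbs the sums. They also introduced *$L$-neighboring* LDP, which protects any change of at most $L$ items. For binary vectors, $L=1$ is event-level privacy and $L=2k$ is user-level privacy.

**Beyond means.** An analyst may also ask how often two items occur together, how many baskets contain an itemset, or how often a rule fires. Each question has the form

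$$\bar F_S=\frac1n\sum_{i=1}^n F(v_i[S]),\qquad F:\{\pm1\}^w\to\mathbb R .$$

Here $S$ is a tuple of $w$ distinct items, and $v_i[S]\in\{\pm1\}^w$ records which of them client $i$ holds.

For user-level privacy, the complexity of such queries is characterized by a factorization norm [2]. That theory uses the fact that all inputs produce nearly the same distribution of reports. For smaller $L$ this is false. A report can then carry many bits, and a protocol could spend them on parities, codewords, or features designed for $F$. This leads to the following question.

> *What is the optimal error for an arbitrary statistic at an arbitrary neighboring distance, and can one succinct report attain it for all statistics at once?*

### 1.1 Our Contributions and Results

Throughout, inputs are binary, protocols are non-interactive, $0<\epsilon\le1$ and $0\le\delta\le1/3$. The *error* of a protocol is its root mean squared error, maximized over input configurations and over $S$. With $\ln(1/0)=\infty$, define

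$$\Lambda=\min\{k,\;L^2,\;L\ln(1/\delta)\},\qquad M=\frac{\Lambda}{\epsilon^2},\qquad \chi=\min\Big\{1,\frac kM\Big\},\qquad \lambda_t=\chi\Big(\frac1M+\frac tk\Big)^t .$$

For a multilinear polynomial $P$, let $\partial_T$ be the mixed derivative in the variables of $T$, and put

$$\|\nabla^tP\|^2=\max_{y\in\{\pm1\}^w}\sum_{|T|=t}(\partial_TP(y))^2 .$$

For $\kappa>0$, let $\mathcal E_\kappa(F)$ be the least $\alpha$ for which some $P$ satisfies

$$\|F-P\|_\infty\le\alpha\qquad\text{and}\qquad\|\nabla^tP\|^2\le n\alpha^2\kappa^t\lambda_t\quad\text{for all }t\ge1. \tag{1}$$

This quantity governs the optimal error. Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (Upper bound).** *Algorithm 1 is $(\epsilon,\delta)$-LDP for $L$-neighboring, and its reports do not depend on $n$, $w$ or $F$. Given public random hash functions, a client sends $O((k/M)\log 2M)$ bits in expectation if $M<k$, and one bit otherwise. For every $w\le k$ and every $F$, the server can achieve error at most $C_0\,\mathcal E_{1/C_0}(F)$.*

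**Theorem 2 (Lower bound).** *Suppose that $d\ge2k$, $w\le k/C_0$, $M\ge C_0$ and $\delta\le(\epsilon/2nk)^{C_0}$. For every $F$, every non-interactive protocol that is $(\epsilon,\delta)$-LDP for $L$-neighboring has error at least $\mathcal E_{C_0}(F)/C_0$.*

The condition $M\ge C_0$ holds for every $L$ once $\epsilon$ is below an absolute constant. The gap between the two values of $\kappa$ can be absorbed into $k$ and $L$.

**Theorem 3 (One report for all statistics).** *There is an absolute integer $C$ with the following property. Let $w\le k$, $d\ge2Ck$ and $\delta\le(\epsilon/2nk)^C$. Suppose some non-interactive protocol for $Ck$-sparse inputs is $(\epsilon,\delta)$-LDP for $CL$-neighboring and has error $\alpha$ for $F$. Then Algorithm 1, run with parameters $(k,L,\epsilon,\delta)$ and the same number of clients, has error at most $C\alpha$ for $F$.*

**Applications.** For a fixed statistic, no rescaling is needed.

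**Corollary 4.** *Fix $F$ of degree $t\ge1$. Under the assumptions of Theorem 2, the optimal non-interactive error is*

$$\Theta_F\left(\min\left\{1,\sqrt{\frac{M\cdot\min\{M,k\}^{t-1}}{n}}\right\}\right).$$

**Corollary 5.** *Let $\delta=0$, let $\epsilon$ and $\alpha$ be sufficiently small constants, let $k$ be sufficiently large, and let $d\ge2k$. For every $L$, the least number of clients with which a non-interactive protocol estimates the frequency of each itemset of size at most $k$ with error $\alpha$ is*

$$\exp\Big(\Theta\big(\min\{(kL^2)^{1/3},\sqrt k\}\big)\Big).$$

For itemsets, protecting $k^{1/4}$ items therefore costs as much as protecting all $k$, up to a constant in the exponent. For means, the corresponding threshold is $\sqrt k$.

| Work | Statistics | Privacy notion | Lower bound applies to |
|---|---|---|---|
| Zhou et al. [1] | means | all $L$; nearly tight at the two endpoints | non-interactive protocols |
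| Edmonds et al. [2] | all linear queries | user-level | non-interactive protocols |
| Population recovery [3, 4] | conjunctions | independent bit flips | that mechanism only |
| This paper | all functions of up to $k/C_0$ items | all $L$ with $M\ge C_0$; zero or small $\delta$ | non-interactive protocols |

**Scope.** Without rescaling, Theorems 1 and 2 match only within a factor $2^{O(w)}$. The server's decoding time may be exponential in $w$, and the hash functions are fully random. We do not treat interactive protocols or statistics of more than $k$ items.

## 2 Technical Roadmap

### 2.1 Warmup: Polynomials of Noisy Coordinates

**Strawman: perturb every coordinate.** Suppose the server sees each coordinate of $y$ with independent noise of variance $M$. Substituting the noisy values into a multilinear $P$ gives an unbiased estimate with variance $\sum_{T\ne\emptyset}M^{|T|}(\partial_TP(y))^2$. This explains the derivatives in (1) and the term $1/M$ in $\lambda_t$. However, the report has length $d$, and it misses the term $t/k$.

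**Our approach.** We split $P$ at degree $k/M$. The low-degree part is decoded from the sketch of [1], using only monomials whose items fall into distinct bins. The high-degree part is decoded from one bit, whose bias is a sinusoid of a signed sum of the items. This bit is correlated with every $t$-subset of the client's items.

### 2.2 Our Lower Bound

We hide the $w$ relevant items among random decoys and divide the input into blocks of about $M$ coordinates. The argument rests on two facts.

First, privacy makes the posterior on a single block nearly uniform, in the sense that its density and the reciprocal of its density have bounded second moments. Reverse hypercontractivity proves this for pure and approximate privacy together. It is the source of the expression $\min\{L^2,L\ln(1/\delta)\}$.

Second, a block with such a posterior is worth no more than *one noisy random parity* of the items hidden in it. Replacing the block by this parity preserves an estimator's mean and does not increase its variance. Since no constant factor is lost, we can replace all blocks in turn. An arbitrary mechanism thus becomes an explicit product channel, for which (1) can be verified directly.

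### 2.3 Additional Related Work

**Sketches and marginals.** The first half of our report is the mechanism of [1], a private CountSketch [5]. We give it a new decoder, related to color-coding [6], and a sharper privacy analysis, in the spirit of advanced group privacy [7]. The extra bit resembles a random Fourier feature [8]. Noisy random parities were used to release marginals in [9], and Chebyshev approximations in [10].

At the user-level endpoint, [2] already gives a general characterization and the exponent $\sqrt k$. The cube-root exponent for independent bit flips is due to [3, 4]. Randomized response is known to be optimal when each party holds a single bit [11]. Per-attribute privacy is studied in [12].

**Lower-bound techniques.** Hiding an input behind random pointers and masks is the pattern matrix construction [13]. Our use of hypercontractivity is related to one-way communication bounds [14]. Viewing a private posterior as a weak random source goes back to [15]. The block-by-block replacement follows the way channel comparisons tensorize [16]. The reduction to one client is a variant of the duality between linear estimators and two-point bounds [3, 17].

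## 3 Preliminaries and Definitions

### 3.1 Background on Differential Privacy

Two distributions are *$(\epsilon,\delta)$-close* if each gives every event probability at most $e^\epsilon$ times that given by the other, plus $\delta$. A randomizer is *$(\epsilon,\delta)$-private for $L$-neighboring* if its outputs on $v$ and $v'$ are $(\epsilon,\delta)$-close whenever $\|v-v'\|_1\le L$. Here $L$ is a positive integer. It suffices that the log-likelihood ratio exceed $\epsilon$ with probability at most $\delta$.

### 3.2 Aggregating Statistics of Sparse Vectors

Client $i$ holds $v_i\in\{0,1\}^d$ with at most $k$ ones. It computes a message $Z_i$ from $v_i$, public coins $\rho$, and its own private coins. The protocol is *$(\epsilon,\delta)$-LDP for $L$-neighboring* if every map $v_i\mapsto(\rho,Z_i)$ is private in the sense above. Given $S=(j_1,\dots,j_w)$, the server estimates $\bar F_S$, where $v[S]_l=2v_{j_l}-1$.

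We write $y^T=\prod_{l\in T}y_l$ and $P=\sum_T\hat P(T)y^T$. Norms and densities on a cube refer to the uniform measure. Since $\hat P(T)$ is the average of $\partial_TP$,

$$\sum_{|T|=t}\hat P(T)^2\le\|\nabla^tP\|^2. \tag{2}$$

Note also that $M\ge1$ and $\chi\ge\epsilon^2$.

## 4 Sparse Vector Aggregation Beyond Means

### 4.1 Algorithm

**Algorithm 1 (client with input $v$).** The objects $h,s,t,r$ are public and are drawn independently for each client.

1. *Sketch, sent only if $M<k$.* Let $b=\lceil k/M\rceil$ and $\sigma=10\sqrt M$. Draw uniform $h:[d]\to[b]$ and $s:[d]\to\{\pm1\}$. For each bin $c$, draw $N_c\sim\mathrm{Lap}(\sigma)$ and send the integer $Y_c$ nearest to $\sum_{h(j)=c}s(j)v_j+N_c$.

2. *Extra bit.* Draw $t\ge1$ with probability $2^{-t}$, and draw uniform $r:[d]\to\{\pm1\}$. If $t>k$, put $\mu(v)=0$. Otherwise let $\theta=\arcsin\sqrt{t/2k}$ and
$$\mu(v)=\frac1{16}\sqrt{\frac\chi t}\;\mathrm{Re}\Big[\mathrm i^{-t}\cos^k\theta\prod_{j:v_j=1}\big(1+\mathrm i\,r(j)\tan\theta\big)\Big].$$
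Send $\beta\in\{\pm1\}$ with mean $\mu(v)$.

The bracket has modulus $\cos^{k-\|v\|_1}\theta\le1$, so $|\mu(v)|\le\sqrt\chi/16$. Also $\mathbb EY_c^2=O(M)$, so each bin can be encoded in $O(\log2M)$ expected bits.

### 4.2 Privacy Analysis

**Lemma 6.** *Each of the two parts is $(\epsilon/2,\delta/2)$-private for $L$-neighboring.*

*Proof.* Fix neighbors $v,v'$.

*Sketch.* Rounding is post-processing, so we ignore it. Since $M<k$, we have $\Lambda<k$. If $\Lambda=L^2$, the privacy loss is at most $L/\sigma=\epsilon/10$.

Otherwise $\Lambda=L\ln(1/\delta)$. Fix $h$, let $L_c$ count the differing items in bin $c$, and put $\Delta_c=\sum_{h(j)=c}s(j)(v_j-v_j')$. The privacy loss is

$$\mathcal L=\frac1\sigma\sum_c\big(|N_c+\Delta_c|-|N_c|\big).$$

Given the noise, $\mathcal L$ depends on at most $L$ signs, each of which changes it by at most $2/\sigma$. By McDiarmid's inequality, $\mathcal L-\mathbb E_s\mathcal L\le\sqrt{2L\ln(4/\delta)}/\sigma$ except with probability $\delta/4$.

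Next, $\mathbb E_s\mathcal L$ is a sum of independent terms in $[0,\sqrt{L_c}/\sigma]$. Its mean is at most $L/2\sigma^2$, because a Laplace shift by $\Delta$ has KL divergence at most $\Delta^2/2\sigma^2$. By Hoeffding's inequality, it exceeds its mean by at most $\sqrt{L\ln(4/\delta)/2}/\sigma$ except with probability $\delta/4$. Outside these two events,

$$\mathcal L\le L/2\sigma^2+4\sqrt\Lambda/\sigma\le\epsilon/2 .$$

*Extra bit.* Put $a=\sqrt\chi/16$. Start from the common items of $v$ and $v'$, and insert the remaining items of $v$ one at a time. The values of $\mu$ form a martingale in the new signs, with increments at most $a\sin\theta/\sqrt t=a/\sqrt{2k}$. The same holds for $v'$.

Hence $|\mu(v)-\mu(v')|\le\min\{2a,aL/\sqrt{2k}\}$ always. By Azuma's inequality it is also at most $2a\sqrt{L\ln(8/\delta)/k}$, except with probability $\delta/2$. Together these give $|\mu(v)-\mu(v')|\le4a\sqrt{\Lambda/k}\le\epsilon/4$. As $|\mu|\le1/2$, the likelihood ratio is then at most $1+\epsilon/2$. ∎

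### 4.3 Utility Analysis

Each half of the report yields an unbiased estimator of $P(v[S])$. The first lemma is proved in Appendix B.

**Lemma 7 (Decoding the sketch).** *If $\deg P\le b$, the sketch yields an unbiased estimator with variance at most $\sum_{t\ge1}(C_1M)^t\|\nabla^tP\|^2$, where $C_1$ is an absolute constant.*

**Lemma 8 (Decoding the bit).** *If $\deg P\le k$, the extra bit yields an unbiased estimator with variance at most $\frac{256}\chi\sum_{t\ge1}(64k/t)^t\|\nabla^tP\|^2$.*

*Proof.* Write $P(v[S])=\sum_Uc_Uv^U$, so that $c_U=2^{|U|}\partial_UP(-\mathbf 1)$. For $|U|=t\le k$, expanding the product in $\mu$ gives $\mathbb E[\beta r^U\mid t]=m_tv^U$, where

$$m_t=\tfrac1{16}\sqrt{\chi/t}\,\sin^t\theta\cos^{k-t}\theta .$$

Since $\cos^{2k}\theta\ge2^{-t}$, we have $m_t^2\ge\frac\chi{256}(t/8k)^t$.

Output $c_\emptyset+2^tm_t^{-1}\beta\sum_{|U|=t}c_Ur^U$, or just $c_\emptyset$ if $t>k$. This is unbiased. The $r^U$ are orthonormal, so its variance is at most $\sum_t2^tm_t^{-2}4^t\|\nabla^tP\|^2$. ∎

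**Proof of Theorem 1.** Privacy follows from Lemma 6 by composition. For utility, let $\kappa$ be a small constant, let $P$ attain $\alpha=\mathcal E_\kappa(F)$, and put $V=n\alpha^2$. Let $P_u$ be the homogeneous part of degree $u$, and set

$$P_{\rm hi}=\sum_{u\ge k/M}P_u,\qquad P_{\rm lo}=P-P_{\rm hi}.$$

For $u\ge k/M$, (1) and (2) give $\|P_u\|_2^2\le V\chi(2\kappa u/k)^u$. For $1\le t\le u$, Cauchy–Schwarz then gives

$$\|\nabla^tP_u\|^2\le\binom w{u-t}\binom ut\|P_u\|_2^2\le V\chi\,\frac{(4\kappa)^u}{k^t}\cdot\frac{u^u}{(u-t)!}\le V\chi(8e\kappa)^u(t/k)^t .$$

Here we used $w\le k$ and $u^u/(u-t)!\le e^u\binom ut t!\le(2e)^ut^t$. Summing square roots over $u\ge t$, with $8e\kappa\le1/4$, yields

$$\|\nabla^tP_{\rm hi}\|^2\le4V\chi(8e\kappa t/k)^t .$$

If $M\ge k$, then $P_{\rm lo}$ is constant. Otherwise $\deg P_{\rm lo}<k/M\le b$, and for $1\le t<k/M$ the triangle inequality gives

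$$\|\nabla^tP_{\rm lo}\|^2\le9V(8e\kappa/M)^t .$$

Apply Lemma 7 to $P_{\rm lo}$ and Lemma 8 to $P_{\rm hi}$. For small $\kappa$, both variance bounds are geometric series with sum $O(V)$. The server adds the two estimates and averages over clients. The result has bias at most $\alpha$ and variance $O(\alpha^2)$. ∎

## 5 Applications

**Proof of Theorem 3.** Replacing $(k,L)$ by $(Ck,CL)$ multiplies $M$ by at least $C$ and does not increase $\chi$. It therefore multiplies $\lambda_t$ by at most $C^{-t}$. For sufficiently large $C\ge C_0^2$, Theorem 2 applies to the rescaled parameters. The polynomial it provides satisfies (1) for the original parameters, with error $C_0\alpha$ and $\kappa=1/C_0$. Now apply Theorem 1. ∎

**Proof of Corollary 4.** For $j\le w$ we have $1/\lambda_j=\Theta_F(M\min\{M,k\}^{j-1})$. For the upper bound, take $P=F$ or $P=0$ in (1). For the lower bound, choose $|T|=t$ with $\hat F(T)\neq0$. If $\|F-P\|_\infty\le|\hat F(T)|/2$, then (2) gives $\|\nabla^tP\|\ge|\hat F(T)|/2$. Thus (1) forces $\alpha=\Omega_F(\min\{1,(n\lambda_t)^{-1/2}\})$. ∎

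**Proof of Corollary 5.** Here $F$ is AND, $M=\Theta(\min\{k,L^2\})$ and $\chi=\Theta(1)$. Let $z(y)$ count the entries of $y$ equal to $-1$.

*Upper bound.* Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and put

$$p(z)=\frac{\mathsf T_D(1+2(1-z)/k)}{\mathsf T_D(1+2/k)} .$$

For a suitable $D=O(\sqrt k)$, we have $p(0)=1$, $|p|\le\alpha/C_0$ on $[1,k]$, and $|p|\le1$ on $[0,k]$.

Let $P$ be the multilinear polynomial with $P(y)=p(z(y))$ on the cube. Each order-$t$ derivative of $P$ is $\pm2^{-t}$ times a $t$-th finite difference of $p$. By Fact 12 it is at most $O(1)^t/t!$ in absolute value. Hence $\|\nabla^tP\|^2\le O(k)^t/t!^3$.

Since $\lambda_t\ge\chi\max\{M^{-t},t!/k^t\}$,

$$\frac{C_0^t\|\nabla^tP\|^2}{\lambda_t}\le\min\Big\{\frac{O(kM)^t}{t!^3},\frac{O(k^2)^t}{t!^4}\Big\}\le\exp\Big(O\big(\min\{(kM)^{1/3},\sqrt k\}\big)\Big).$$

Theorem 1 gives the claimed number of clients.

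*Lower bound.* Take $w=\lfloor k/C_0\rfloor$. Theorem 2 gives a $P$ within $1/4$ of AND with $\|\nabla^tP\|^2\le nC_0^t\lambda_t$. The average of $P$ over inputs with $z(y)=z$ is $\sum_t(-2)^tc_t\binom zt$, where $c_t$ is the average of $\partial_TP(\mathbf 1)$ over $|T|=t$. In particular $c_t^2\le nC_0^t\lambda_t/\binom wt$.

For $z\le R$, the $t$-th term therefore has absolute value at most

$$\sqrt n\,\Big[O\Big(\frac{R^2}{tkM}+\frac{R^2}{k^2}\Big)\Big]^{t/2}.$$

Let $R=\lfloor c\min\{k,(kM)^{2/3}\}\rfloor\le w$ for a small constant $c$. For $t\ge\sqrt{R/6}$, the bound is at most $\sqrt n\,2^{-t}$. By Fact 11, the terms with $t<\sqrt{R/6}$ cannot approximate AND on $R$ bits within $1/3$. So $2\sqrt n\,2^{-\sqrt{R/6}}\ge1/12$, as required. ∎

## 6 Lower Bound

**Notation.** Let $K\ge1$ be the absolute constant of Lemma 15, let $m=\lceil144K^2\rceil$, and take $C_0\ge4em$. Put

$$q=\lfloor\min\{M,k\}/m\rfloor\ge1,\qquad\ell=mq,\qquad B=\lfloor k/\ell\rfloor .$$

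Then $\min\{M,k\}/2<\ell\le\min\{M,k\}$ and $B\ell\ge k/2$. If $\chi<1$, then $B=1$.

We have $w\le Bq$, and we may assume $w=Bq$ by adding variables that $F$ ignores. Fixing those variables at the end preserves (1).

**The hard instance.** A string $x\in\{\pm1\}^{B\ell}$ represents the client who holds the items $(j,x_j)$. This uses at most $k$ items from a universe of size at most $2k$. Changing $L$ coordinates of $x$ amounts to $L$ deletions followed by $L$ insertions. So a private randomizer is $(2\epsilon,4\delta)$-private for strings at Hamming distance at most $L$.

For a randomizer $Q$ and a hidden vector $y\in\{\pm1\}^w$, consider the following experiment.

1. Draw a uniform string $X=(X^1,\dots,X^B)$, consisting of $B$ blocks of length $\ell$, and let $Z=Q(X)$.
2. Independently, draw a uniform ordered partition $\pi$ of $[w]$ into $B$ groups of size $q$. Draw a uniform injection $J^i$ from group $i$ into block $i$.
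3. Put $A_l=y_lX_{J_l}$, and let $S$ be the tuple of items $(J_l,A_l)$.

The client's pattern on $S$ is exactly $y$. Neither the law of $S$ nor the law of $(X,Z)$ depends on $y$. We write $\mathbb E_y$ and $\mathrm{Var}_y$ for moments in this experiment.

**The parity channel.** On a group of $q$ signs $y$, this channel draws $u\ge1$ with probability $2^{-u}$. If $u>q$, it outputs $\bot$. Otherwise it outputs a uniform $u$-subset $U$ of the group, together with a sign $\beta$ of mean $\gamma_uy^U$, where $\gamma_u=\sqrt\chi\,2^{-u}$. Let $W=(W^1,\dots,W^B)$ be the outputs of this channel on the $B$ groups, generated with fresh randomness.

**Proof roadmap.** Lemma 13 turns an $n$-client protocol into an estimator $g(Z,S)$ of $F(y)$. Lemmas 14 and 15 show that the posterior of each block is nearly uniform. Lemma 16 replaces one block by the parity channel, and repeating it gives an estimator that sees only $(\pi,W)$. Lemma 17 shows that the expectation of this estimator satisfies (1). Appendix C gives the full proof.

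# Appendices

## A Additional Preliminaries

**Fact 9 (Hypercontractivity [18]).** If $P$ has degree at most $t$, then $\|P\|_4^2\le3^t\|P\|_2^2$. For every $P$, we have $\sum_{|T|=t}\hat P(T)^2\le3^t\|P\|_{4/3}^2$.

**Fact 10 (Reverse hypercontractivity [19]).** Let $x$ be uniform on a cube. Obtain $x'$ by resampling each coordinate independently with probability $\eta\in(0,1]$. For sets $E,E'$ of measures $a,a'$, we have $\Pr[x\in E,\,x'\in E']\ge(aa')^{1/\eta}$.

**Fact 11 ([20]).** A polynomial that approximates AND on $R$ bits within $1/3$ has degree at least $\sqrt{R/6}$.

**Fact 12 (V. A. Markov; see [21]).** If $\deg p\le D$ and $|p|\le1$ on $[0,k]$, then $|p^{(t)}|\le(2D^2/k)^t/t!$ on $[0,k]$.

We also use that inequalities between positive semidefinite forms are preserved by tensor products.

## B Additional Details of the Upper Bound

**Proof of Lemma 7.** Write $R(v)=P(v[S])=\sum_Uc_Uv^U$. Put $\tau=200M$. Then $\tau\ge\max\{1,k/b\}$, and the rounded noise is symmetric with variance at most $2\tau$.

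For $u\le b$, a fixed $u$-set is hashed injectively with probability $p_u\ge u!/u^u\ge e^{-u}$. Let $\psi_U=\mathbf 1[h\text{ is injective on }U]/p_{|U|}$. For every set $I$,

$$\mathbb E[\psi_U\mid h|_I]=\psi_{U\cap I}. \tag{3}$$

Write $s(j)Y_{h(j)}=v_j+\xi_j$. The estimator is

$$\tilde R=\sum_Uc_U\psi_U\prod_{j\in U}s(j)Y_{h(j)}=\sum_Ta_T\,\xi^T,\qquad a_T=\sum_{U\supseteq T}c_U\psi_Uv^{U\setminus T}.$$

Each $a_T$ is a function of $h$ that vanishes unless $h$ is injective on $T$.

*Signs and noise.* Fix $h$, and let $k_j$ count the client's items other than $j$ in bin $h(j)$. The $\xi_j$ are centered, and distinct bins are independent. Within a bin, $\mathbb E\xi_j^2\le k_j+2\tau$ and $\mathbb E\xi_i\xi_j=v_iv_j$ for $i\ne j$. By diagonal dominance, the covariance matrix is at most $\mathrm{diag}(2k_j+2\tau)$. Taking the tensor product over bins,

$$\mathbb E[\tilde R\mid h]=a_\emptyset,\qquad\mathbb E[\tilde R^2\mid h]\le\sum_Ta_T^2\prod_{j\in T}2(k_j+\tau).$$

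In particular $\mathbb E\tilde R=R(v)$.

*Bin loads.* Fix $T$ of size $t$, and condition on an injective $h|_T$. Then

$$\prod_{j\in T}2(k_j+\tau)\le(2\tau)^t\prod_{i\notin T}\omega_i,\qquad\omega_i=1+\frac{v_i}\tau\mathbf 1[h(i)\in h(T)].$$

A function $\phi$ of $h(i)$ satisfies

$$\mathbb E[\omega_i\phi^2]\le\Big(1+\frac{2v_it}{b\tau}\Big)\big((\mathbb E\phi)^2+3\,\mathrm{Var}\,\phi\big).$$

Take the tensor product over $i\notin T$ and use $k\le b\tau$. This gives

$$\mathbb E\Big[a_T^2\prod_{i\notin T}\omega_i\Big]\le e^{2t}\sum_{T'}3^{|T'|}\,\mathbb E\,a_{T,T'}^2,$$

where $a_{T,T'}$ is the Hoeffding component of $a_T$ in the variables $h|_{T'}$, for $T'$ disjoint from $T$.

*Collisions.* By (3), a term $U$ contributes to $a_{T,T'}$ only if $U\supseteq T\cup T'$. So the component vanishes if $|T\cup T'|>b$, and otherwise

$$a_{T,T'}=v^{T'}\,\partial_{T\cup T'}R(v)\sum_{I\subseteq T'}(-1)^{|T'\setminus I|}\psi_{T\cup I}.$$

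The last sum has absolute value at most $2^{|T'|}e^{t+|T'|}$. Grouping terms by $U=T\cup T'$,

$$\mathbb E\tilde R^2\le\sum_U(2e^4\tau+12e^2)^{|U|}(\partial_UR(v))^2\le\sum_U(200\tau)^{|U|}(\partial_UR(v))^2 .$$

The term $U=\emptyset$ is $R(v)^2$, and $\partial_UR=2^{|U|}\partial_UP$. The lemma follows with $C_1=160000$. ∎

## C Detailed Lower Bound Proof

Fix a protocol with error $\alpha$. The theorem is trivial for constant $F$, so rescale to $\min F=0$ and $\max F=1$. Since $\mathcal E_\kappa(F)\le1/2$, we may assume $\alpha\le1$.

We also have $\alpha\ge1/(10nk)$. Indeed, some change of one item moves $\bar F_S$ by at least $1/(nk)$. With a smaller error, Chebyshev's inequality would distinguish the two configurations with both error probabilities at most $1/25$. This contradicts privacy.

### C.1 From Many Clients to One

**Lemma 13.** *There are an $(\epsilon,\delta)$-private randomizer $Q$ for $L$-neighboring and a function $g(Z,S)$ such that, for every $y$,*

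$$|\mathbb E_yg-F(y)|\le3\alpha,\qquad\mathrm{Var}_y\,g\le3n\alpha^2 .$$

*Proof.* Fix distributions $\nu_0,\nu_1,\nu_2$ on $\{\pm1\}^w$. For $\theta\in[0,1]$, put

$$\nu^\theta=\tfrac12\nu_2+\tfrac12\big((1-\theta)\nu_0+\theta\nu_1\big).$$

Draw $S$ as in the experiment and draw independent $y_i\sim\nu^\theta$. Give client $i$ an independent uniform string conditioned to have pattern $y_i$ on $S$. Let $\Delta$ be the server's answer minus $\frac1n\sum_iF(y_i)$, and let $H(\theta)=\mathbb E\Delta$. Then $\mathbb E\Delta^2\le\alpha^2$ and $|H|\le\alpha$.

Given $(S,\rho)$, the pairs $(y_i,Z_i)$ are independent. So the variables

$$\Delta_i=\mathbb E[\Delta\mid S,\rho,y_i,Z_i]-\mathbb E[\Delta\mid S,\rho]$$

are projections of $\Delta$ onto orthogonal subspaces, and $\sum_i\mathbb E\Delta_i^2\le\alpha^2$. The server sees $y_i$ only through $Z_i$. Hence $n\Delta_i=g_{\theta,i}(\rho,Z_i,S)-F(y_i)$ for some function $g_{\theta,i}$. Differentiating the product measure gives

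$$H'(\theta)=\tfrac12\sum_i\sum_y(\nu_1-\nu_0)(y)\,\mathbb E[\Delta_i\mid y_i=y].$$

Let $Q$ choose $\theta$ and $i$ uniformly and output $(\theta,i,\rho,Z_i)$, and let $g=g_{\theta,i}$. Write $\mathrm{bias}(y)=\mathbb E_yg-F(y)$. Integrating $H'$, and using $\nu^\theta\ge\nu_2/2$, we obtain

$$\sum_y(\nu_1-\nu_0)(y)\,\mathrm{bias}(y)\le4\alpha,\qquad\sum_y\nu_2(y)\,\mathbb E_y(g-F(y))^2\le2n\alpha^2 .$$

Thus every convex combination of the finitely many constraints

$$\mathrm{bias}(y')-\mathrm{bias}(y)\le4\alpha,\qquad\mathbb E_y(g-F(y))^2\le2n\alpha^2$$

is satisfied by some pair $(Q,g)$. The achievable left-hand sides form a convex set, because pairs can be mixed using a coin that is included in the output. By the separating hyperplane theorem, one pair satisfies all constraints with the right-hand sides relaxed to $6\alpha$ and $3n\alpha^2$. Finally, shift $g$ by a constant to center its bias. ∎

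### C.2 Posteriors of Blocks

Put $p=\min\{L,\ln(1/\delta)\}$ and $r=\max\{1,\lfloor p/100\rfloor\}$. Then $rL\ge\Lambda/200$. Our assumption on $\delta$ implies $\delta\le\epsilon^4$.

**Lemma 14.** *Consider a randomizer on at most $rL$ signs that is $(2\epsilon,4\delta)$-private at Hamming distance $L$. Let $f_Z$ be the posterior density of a uniform input given the output $Z$. There are densities $\tilde f_Z$ with $\mathbb E_Z\|f_Z-\tilde f_Z\|_1=O(\delta^{1/4})$ such that, for every $Z$, both $\|\tilde f_Z\|_2^2$ and $\|1/\tilde f_Z\|_2^2$ are at most $e^{O(\epsilon^2)}$.*

*Proof.* By group privacy, if $j\le r$ and $x,x'$ are within distance $jL$, then

$$\mathbb E_Z\big(f_Z(x)-e^{2j\epsilon}f_Z(x')\big)_+\le\delta':=4e^{3r}\delta. \tag{4}$$

Let $\phi$ be $f_Z$ clipped to $[e^{-2r\epsilon},e^{2r\epsilon}]$. For $j=r$, (4) holds for all pairs. Averaging over $x'$, or over $x$, and applying Jensen's inequality gives $\mathbb E_Z\|f_Z-\phi\|_1\le2\delta'$. Clipping does not increase the positive part in (4).

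Let $\phi_0$ be a median of $\phi$, and put $\psi=\ln(\phi/\phi_0)$. We claim that, outside an event of probability $O(\delta^{1/4})$ for $Z$,

$$\mathbb E_x\big[\psi^2e^{2|\psi|}\big]=O(\epsilon^2). \tag{5}$$

Always $|\psi|\le4r\epsilon$, which settles the case $r=1$. So assume $r\ge2$, in which case $p\ge100r$.

For $1\le j\le r$, obtain $x'$ from a uniform $x$ by resampling each coordinate with probability $j/r$. By a Chernoff bound, their distance exceeds $jL$ with probability at most $e^{-p/6}$. Call $Z$ *good* if, for all these $j$,

$$\mathbb E_{x,x'}\Big[\big(\phi(x)-e^{2j\epsilon}\phi(x')\big)_+\mathbf 1[\mathrm{dist}(x,x')\le jL]\Big]\le\sqrt\delta .$$

By (4) and Markov's inequality, $Z$ fails to be good with probability at most $4re^{3r}\sqrt\delta=O(\delta^{1/4})$. If $\delta=0$, it is good almost surely.

Fix a good $Z$. Suppose that $\psi(x)\ge4j\epsilon$ and $\psi(x')\le0$, or that $\psi(x)\ge0$ and $\psi(x')\le-4j\epsilon$. In either case

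$$\phi(x)-e^{2j\epsilon}\phi(x')\ge\phi_0(1-e^{-2\epsilon})\ge e^{-2r}\epsilon/2 .$$

Let $a$ be the measure of either tail $\{\pm\psi\ge4j\epsilon\}$. Fact 10 gives

$$(a/2)^{r/j}\le e^{-p/6}+2e^{2r}\sqrt\delta/\epsilon\le e^{-p/6}+2e^{2r-p/4}\le e^{-p/7}.$$

Therefore $\Pr_x[|\psi|\ge4j\epsilon]\le4e^{-14j}$. This also holds for $j>r$, where the event is empty. Summing over $j$ and using $\epsilon\le1$ proves (5).

By (5) and Taylor's theorem, $\ln\mathbb E_xe^{c\psi}\le c\,\mathbb E_x\psi+O(\epsilon^2)$ for $|c|\le2$. By Jensen's inequality, $\ln\mathbb E_xe^\psi\ge\mathbb E_x\psi$. So $\tilde f_Z=\phi/\mathbb E_x\phi$ satisfies both moment bounds. Moreover, $\|\tilde f_Z-\phi\|_1\le\|f_Z-\phi\|_1$. On the exceptional event, put $\tilde f_Z=1$. ∎

Call a density $f$ *regular* if $\|f\|_2^2\le K^\chi$ and $\|1/f\|_2^2\le K^\chi$.

**Lemma 15.** *There is an absolute constant $K$ such that the following holds for any block of $\ell\le\min\{M,k\}$ coordinates. The conditional density of the block, given $Z$ and all other coordinates, is within expected $L_1$ distance $\zeta=O(k\delta^{1/4})$ of a regular density.*

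*Proof.* Split the block into at most $1+200\ell/\Lambda$ nonempty pieces of length at most $rL$. Factor its conditional density by the chain rule.

Each factor is the posterior for a randomizer that takes one piece as input and fills in all other coordinates uniformly. This randomizer outputs $Z$, the coordinates outside the block, and the earlier pieces. It is private, so Lemma 14 applies.

Replace the factors by their modifications, starting from the last. The expected $L_1$ errors add. Integrating out the pieces in reverse order shows that both second moments of the product are at most $\exp(O(\epsilon^2+\ell/M))=\exp(O(\chi))$. ∎

### C.3 Replacing One Block by a Noisy Parity

**Lemma 16.** *Let $X\in\{\pm1\}^\ell$ have a regular density $f$. Let $J:[q]\to[\ell]$ be an independent uniform injection, let $A_l=y_lX_{J_l}$, and let $W$ be the output of the parity channel on $y$. For every $g(J,A)$ there is a function $\bar g(X,W)$ such that, for all $y\in\{\pm1\}^q$,*

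$$\mathbb E_y\bar g=\mathbb E_yg,\qquad\mathrm{Var}_y\,\bar g\le\mathrm{Var}_y\,g .$$

*If $\chi=1$, then $\bar g$ does not depend on $f$.*

*Proof.* Expand $g(J,A)=\sum_T\hat g_J(T)A^T$, and define

$$a_T(x)=\mathbb E_J\big[\hat g_J(T)\,x^{J(T)}\big].$$

Then $\mathbb E_y[g\mid X]=\sum_Ty^Ta_T(X)$. The polynomial $a_T$ is homogeneous of degree $t=|T|$. As $J(T)$ is a uniform $t$-set, Parseval's identity and Jensen's inequality give

$$\|a_T\|_2^2\le\binom\ell t^{-1}\mathbb E_J\,\hat g_J(T)^2 .$$

Fix $y$ and $t\ge1$. For each $J$, regard $g-\mathbb E_yg$ as a function $G_J$ of $x$. Fact 9 and Hölder's inequality give

$$\sum_{|T|=t}\hat g_J(T)^2\le3^t\|G_J\|_{4/3}^2\le3^t\,\|1/f\|_2\;\mathbb E_{X\sim f}\,G_J(X)^2 .$$

Averaging over $J$,

$$\sum_{|T|=t}\|a_T\|_2^2\le3^t\sqrt K\binom\ell t^{-1}\mathrm{Var}_y\,g. \tag{6}$$

Now define $b_T$ for $T\ne\emptyset$ as follows.

- If $\chi=1$, put $b_T=a_T(X)$. Then $\mathbb Eb_T^2\le\|f\|_2\|a_T\|_4^2\le3^t\sqrt K\,\|a_T\|_2^2$.
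- If $\chi<1$, put $b_T=\mathbb E_{X\sim f}\,a_T(X)$. Then $b_T^2\le\|f-1\|_2^2\|a_T\|_2^2\le\chi K\|a_T\|_2^2$.

In both cases, (6) gives

$$\sum_{|T|=t}\mathbb Eb_T^2\le\chi K^29^t\binom\ell t^{-1}\mathrm{Var}_y\,g .$$

Let $\bar g=a_\emptyset$ when $W=\bot$. When $W=(U,\beta)$ with $|U|=u$, let

$$\bar g=a_\emptyset+2^u\binom qu\gamma_u^{-1}\beta\,b_U .$$

This has the required mean. Since $a_\emptyset$ is constant and $\binom qu/\binom\ell u\le m^{-u}$,

$$\mathrm{Var}_y\,\bar g\le\sum_{u=1}^q2^u\binom qu\frac{4^u}\chi\sum_{|U|=u}\mathbb Eb_U^2\le K^2\sum_{u\ge1}\Big(\frac{72}m\Big)^u\mathrm{Var}_y\,g\le\mathrm{Var}_y\,g .\qquad∎$$

### C.4 What Noisy Parities Can Estimate

**Lemma 17.** *Let $P(y)=\mathbb E_y\,g(\pi,W)$, and suppose that $\mathrm{Var}_y\,g\le V$ for all $y$. Then, for $1\le t\le w$,*

$$\|\nabla^tP\|^2\le V\chi\binom{B+t-1}t\Big/\binom wt\le V(4em)^t\lambda_t .$$

*Proof.* Fix $y$ and $\pi$, and first consider one group. The probability of each channel output is multilinear in $y$. Let $\xi_T$ be $\partial_T$ of that probability, divided by the probability itself. Then $\xi_\emptyset=1$. For $T\ne\emptyset$, the variable $\xi_T$ has mean zero, vanishes on $\bot$, and otherwise equals

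$$\xi_T=\mathbf 1[T\subseteq U]\,\frac{\gamma_u\beta\,y^{U\setminus T}}{1+\gamma_u\beta y^U}.$$

Apply Cauchy–Schwarz over the subsets of $U$, and use $\gamma_u^2/(1-\gamma_u^2)\le\frac43\chi4^{-u}$. For any coefficients $c_T$,

$$\mathbb E\Big(\sum_{T\ne\emptyset}c_T\xi_T\Big)^2\le\frac43\chi\sum_{T\ne\emptyset}\frac{c_T^2}{\binom q{|T|}}\sum_u4^{-u}\binom u{|T|}\le\chi\sum_{T\neq\emptyset}\frac{c_T^2}{\binom q{|T|}} .$$

The last step uses $\sum_u4^{-u}\binom ut=\frac43\,3^{-t}$.

For nonempty $T\subseteq[w]$, let $\xi_T$ be the product of these variables over the groups. Let $t_i$ be the number of elements of $T$ in group $i$, and put

$$\omega_\pi(T)=\chi\prod_i\binom q{t_i}^{-1}.$$

By taking tensor products, and since $\chi\le1$, the Gram matrix of the $\xi_T$ is at most $\mathrm{diag}(\omega_\pi)$.

Let $P_\pi(y)=\mathbb E_y[g\mid\pi]$. Then $\partial_TP_\pi(y)=\mathbb E_y[g\,\xi_T\mid\pi]$. So the dual form of the Gram bound is

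$$\sum_{T\ne\emptyset}\frac{(\partial_TP_\pi(y))^2}{\omega_\pi(T)}\le\mathrm{Var}_y(g\mid\pi).$$

For $|T|=t$, a count vector $(t_i)$ occurs with probability $\prod_i\binom q{t_i}/\binom wt$. There are at most $\binom{B+t-1}t$ such vectors, so

$$\mathbb E_\pi\,\omega_\pi(T)\le\chi\binom{B+t-1}t\Big/\binom wt .$$

Now use $(\partial_TP)^2\le\mathbb E_\pi[\omega_\pi(T)]\cdot\mathbb E_\pi[(\partial_TP_\pi)^2/\omega_\pi(T)]$ and sum over $|T|=t$. This proves the first inequality.

The ratio of binomials is at most $(e(B+t)/w)^t$. Finally, $(B+t)/w=1/q+t/(Bq)\le4m(1/M+t/k)$. ∎

### C.5 Finalizing the Proof of Theorem 2

Take $(Q,g)$ from Lemma 13, so that $|\mathbb E_yg|\le4$ and $\mathbb E_yg^2\le19n$. Put $\Gamma=10^4(nk)^3$, and let $g_0$ be $g$ clipped to $[-\Gamma,\Gamma]$.

We construct functions $g_1,\dots,g_B$, bounded by $\Gamma$ and not depending on $y$. The arguments of $g_i$ are

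$$Z,\qquad\pi,\qquad(X^j,W^j)_{j\le i},\qquad(J^j,A^j)_{j>i}.$$

To obtain $g_i$, fix all arguments of $g_{i-1}$ except $(J^i,A^i)$, apply the construction of Lemma 16, and clip to $[-\Gamma,\Gamma]$. If $\chi=1$, that construction does not involve the posterior. If $\chi<1$, there is only one block, and we use the regular density from Lemma 15, which is a function of $Z$. So in both cases $g_i$ has the stated arguments.

Fix $y$. Condition on $Z$, on $\pi$, on the blocks $X^j$ with $j\ne i$, on the $W^j$ with $j<i$, and on the $J^j$ with $j>i$. This fixes every argument of $g_{i-1}$ except $(J^i,A^i)$. The variables $X^i$, $J^i$ and $W^i$ are conditionally independent, and $X^i$ has the posterior of Lemma 15.

Replace that posterior by the nearby regular density. On average over the conditioning, this changes the means of $g_{i-1}$ and $g_i$ by at most $\zeta\Gamma$ each, and their second moments by at most $\zeta\Gamma^2$ each. Under the regular density, Lemma 16 preserves the mean and does not increase the second moment. Clipping does not increase the second moment, and it changes the mean by at most the second moment divided by $\Gamma$. Hence

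$$\mathbb E_yg_i^2\le\mathbb E_yg_{i-1}^2+2\zeta\Gamma^2,\qquad|\mathbb E_yg_i-\mathbb E_yg_{i-1}|\le2\zeta\Gamma+\frac{\mathbb E_yg_{i-1}^2+\zeta\Gamma^2}\Gamma .$$

Recall that $\alpha\ge1/(10nk)$ and $B\le k$. For large $C_0$, the assumption on $\delta$ gives $2k\zeta\Gamma^2\le\alpha^2/2$. So all second moments stay below $20n$. From $g$ to $g_B$, the second moment grows by at most $\alpha^2$, and the mean moves by at most $\alpha^2/2+21n(k+1)/\Gamma\le\alpha^2$. Therefore, for every $y$,

$$|\mathbb E_yg_B-F(y)|\le4\alpha,\qquad\mathrm{Var}_y\,g_B\le12n\alpha^2 .$$

The function $g_B$ depends only on $(Z,X,\pi,W)$. The pair $(Z,X)$ is independent of $(\pi,W)$, and its law does not depend on $y$. Averaging it out gives a function of $(\pi,W)$ with the same mean $P(y)$ and no larger variance. By Lemma 17,

$$\|F-P\|_\infty\le4\alpha,\qquad\|\nabla^tP\|^2\le n(4\alpha)^2(4em)^t\lambda_t\quad\text{for all }t\ge1 .$$

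Thus $\mathcal E_{C_0}(F)\le\mathcal E_{4em}(F)\le4\alpha$, which proves Theorem 2. ∎
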